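# Subquadratic preconditioning does not lower the order of communication for split equality problems in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two parties hold linear operators $A$ and $B$ of norm at most one with values in $\mathbb R^d$. They must solve $Ax-By=b$, $x\in Q_1$, $y\in Q_2$, to residual $\varepsilon$, for right-hand sides $b$ that admit a solution in the unit ball. An inertial simultaneous projection method does this with $O(d/\varepsilon)$ exchanged bits per right-hand side. We prove that, for small $\varepsilon$ and all $d\ge d_0(\varepsilon)$, preprocessing of subquadratic size cannot improve this order, even without constraints. Before $b$ is known, the parties may receive $\varepsilon^2d^2/500$ bits of advice from someone who knows both operators, and may exchange a further $d^2/400$ bits. Every randomized protocol then still needs $\Omega(d/\varepsilon)$ bits for one right-hand side, and $\Omega(\min\{td/\varepsilon,d^2\})$ bits for $t$ of them. Without constraints, $O(d^2\log(1/\varepsilon))$ bits of preliminary exchange make all later communication unnecessary. The proof rests on two results about random matrices. First, independent random unitary $N\times N$ matrices with arbitrary laws satisfy approximate matrix-valued subordination after $o(N^2)$ bits of information about them are revealed. Second, an entropy inequality limits how much spectral weight of their product can lie in a publicly known subspace.

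**Mathematics Subject Classification:** 47J25; 65F08; 68Q11; 60B20; 90C25

**Keywords:** Split equality problem; Inertial method; Preconditioning; Communication complexity; Subordination

## 1 Introduction

In 1994, Censor and Elfving [2] introduced the split feasibility problem, which later became a model for intensity-modulated radiation therapy (IMRT) [3]. In 2013, Moudafi [4] proposed its symmetric form, the split equality problem (SEP): find

$$x\in Q_1,\quad y\in Q_2\quad\text{such that}\quad Ax=By. \tag{1.1}$$

Here $Q_1,Q_2$ are closed convex subsets of Hilbert spaces $H_1,H_2$, and $A,B$ are bounded linear operators into a third Hilbert space. Moudafi and Al-Shemas [5] gave a simultaneous method, and Zhao [6] removed the need to know the operator norms. In 2024, Batra et al. [1] added inertia, viscosity and cyclic control, and described $Q_1,Q_2$ by variational inequalities, inclusions and fixed point problems. In their application, $A$ and $B$ are the dose matrices of two treatment machines from different manufacturers, which must deliver the same dose.

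In these methods each side works with its own operator and constraints, and the sides exchange vectors of the common space at every iteration. The methods aim to be fast without pooling the two operators. The two-machine model raises a further question. The matrices are computed once, whereas the problem may be solved many times, say in the form

$$x\in Q_1,\quad y\in Q_2,\quad Ax-By=b\in\mathbb R^d \tag{1.2}$$

with varying $b$. It is then natural to invest in a preconditioner, a deflation space [7] or a learned warm start. *Can any such object, much smaller than the matrices themselves, make the later problems cheaper?*

We measure cost by the number of bits exchanged, so that no assumption on the form of the algorithm is needed. In 1987, Tsitsiklis and Luo [8] proved a lower bound of order $d\log(1/\varepsilon)$ for two-party convex minimization. In 2015, Arjevani and Shamir [9] proved lower bounds on the number of rounds under a span assumption. They also proved an assumption-free bound of order $d^2$ for one round, and asked for assumption-free bounds for several rounds. Recent bounds for saddle problems [10] again use a span assumption. Vempala et al. [11] proved quadratic bounds for solving linear systems exactly. Korhonen and Alistarh [12] proved bounds for many machines and left the dependence on the condition number open. In 2024, Ghadiri et al. [13] gave fast distributed solvers that first spend about $d^2$ bits on a preconditioner. Lower bounds in the matrix-vector query model appear in [14].

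Our main result, Theorem 3.11, answers the question negatively in high dimension. Suppose that a method uses $Z$ bits of advice from a third party who knows both operators, $S$ bits of preliminary exchange, and $C$ bits for each batch of $t$ right-hand sides. If it reaches residual $\varepsilon$ on all unconstrained problems, normalized as in Definition 2.1, then for small $\varepsilon$ and $d\ge d_0(\varepsilon)$,

$$Z\le\frac{\varepsilon^2d^2}{500}\quad\Longrightarrow\quad S+\Big\lceil\frac{c_1\varepsilon d}{t}\Big\rceil C\ \ge\ \frac{d^2}{200}, \tag{1.3}$$

where $c_1$ is an absolute constant. Theorem 3.3 shows that $C=O(td/\varepsilon)$ is attainable with $Z=S=0$. It also shows that, without constraints, $C=0$ is attainable with $S=O(d^2\log(1/\varepsilon))$.

A lower bound for a single problem would not imply (1.3), because the permitted preprocessing is far longer than a complete solution of one problem and the same operators are reused. Our proof shows instead that repeated solving reveals where the slow modes of the system lie, and that this knowledge costs order $d^2$ bits (Theorems 3.6 and 3.9). The threshold $d_0(\varepsilon)$ produced by the proof is very large, and we claim no polynomial bound for it.

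## 2 Preliminaries

**Definition 2.1** Party 1 holds $(H_1,Q_1,A)$ and party 2 holds $(H_2,Q_2,B)$. Here $H_i$ are real Hilbert spaces, $Q_i\subset H_i$ are nonempty, closed and convex, and $A:H_1\to\mathbb R^d$, $B:H_2\to\mathbb R^d$ are linear with $\|A\|,\|B\|\le1$. The data are *linear* if $Q_1=H_1$ and $Q_2=H_2$. A vector $b$ is *admissible* if (1.2) has a solution with $\|x\|^2+\|y\|^2\le1$.

**Definition 2.2** A *$(Z,S,C)$-scheme* for batches of size $t$ has three phases.

(i) *Advice.* A third party who sees all the data gives both parties one string of $Z$ bits.

(ii) *Calibration.* The parties exchange at most $S$ bits.

(iii) *Session.* Vectors $b_1,\dots,b_t$ are revealed to both parties, who exchange at most $C$ bits. Party 1 outputs $x_1,\dots,x_t\in Q_1$, and party 2 outputs $y_1,\dots,y_t\in Q_2$.

All phases may use a shared random source. Each message and output is an arbitrary measurable function of what its author has seen. The bit bounds hold for every input and every advice string. Local computation, memory and the number of rounds are unrestricted.

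The scheme has *accuracy $\varepsilon$* on a class of data if, for all data in the class, all admissible $b_1,\dots,b_t$ and each $i$,
$$\Pr\big[\|Ax_i-By_i-b_i\|\le\varepsilon\big]\ge2/3 .$$

We use two basic properties of protocols [15]. Once the public information is fixed, a protocol of at most $k$ bits has at most $2^k$ transcripts. The inputs that produce a given transcript form a product set.

For a complex $N\times N$ matrix $T$, write $\|T\|$ for the operator norm, and put
$$\tau(T)=\tfrac1N\operatorname{Tr}T,\qquad\|T\|_2^2=\tau(T^*T),\qquad\tau\log|T|=\tfrac1N\log|\det T| .$$
For a contraction $T$, put $\Delta(T)=-\tau\log(1-T^*T)\in[0,\infty]$. For a random matrix, $\|T\|_{L^2}^2=\mathbb E\|T\|_2^2$. Projections are orthogonal, and $\log$ is the natural logarithm. Let $\mu$ be the Haar probability measure on the unitary group $\mathrm U(N)$, and let $\operatorname{Ent}(\nu)$ be the relative entropy of $\nu$ with respect to $\mu$.

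If $R=(1-T)^{-1}$, then
$$R+R^*-1=R^*(1-T^*T)R. \tag{2.1}$$
Thus $T$ is a contraction exactly when $\operatorname{Re}R\succeq\frac12$. Any matrix with real part at least $\frac12$ has an inverse of norm at most $2$.

**Definition 2.3** Let $U_1,U_2$ be random elements of $\mathrm U(N)$. A random variable $\Pi$ is a *product record* if $U_1,U_2$ are conditionally independent given $\Pi$. With $\nu_1,\nu_2$ their conditional laws, we write
$$\mathcal I(\Pi)=\mathbb E[\operatorname{Ent}\nu_1+\operatorname{Ent}\nu_2],\qquad\mathbb E_0=\mathbb E[\,\cdot\mid\Pi],\qquad\mathbb E_i=\mathbb E[\,\cdot\mid\Pi,U_i].$$
A product record $\Pi'$ *extends* $\Pi$ if it determines $\Pi$. By the chain rule [16], $\mathcal I(\Pi')=\mathcal I(\Pi)+I(U_1,U_2;\Pi'\mid\Pi)$, where $I$ denotes mutual information.

**Lemma 2.4** The following hold.

(i) [17] For measurable $f\ge0$, $\int f\,d\nu\le\operatorname{Ent}(\nu)+\log\int e^f\,d\mu$.

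(ii) [17] If $F$ is an $L$-Lipschitz function of independent real Gaussian variables of variance $s^2$, then $\log\mathbb Ee^{u(F-\mathbb EF)}\le u^2L^2s^2/2$ for all real $u$.

(iii) [18, 19] If $W$ has law $\mu$, and $f$ is a smooth real function on the circle with Fourier coefficients $\hat f_k$, then
$$\log\mathbb Ee^{\operatorname{Tr}f(W)}\le N\hat f_0+[f],\qquad\text{where }[f]=\sum_{k\ge1}k|\hat f_k|^2 .$$

Suppose that $\log\mathbb Ee^{uF}\le u^2v$ for all $u>0$ under some law. Under any law whose density with respect to it is at most $e^{\sigma N^2}$, Jensen's inequality and optimization over $u$ give
$$\mathbb EF\le2N\sqrt{\sigma v}. \tag{2.2}$$

The next lemma collects classical facts on Möbius maps of the matrix ball [20].

**Lemma 2.5** Let $\|a\|<1$, $D=(1-a^*a)^{1/2}$ and $D_*=(1-aa^*)^{1/2}$. When $1-aw$ is invertible, put
$$K(w)=(1-aw)^{-1}D_*,\qquad M_a(w)=-a^*+DwK(w).$$
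Then
$$1-M_a(w')^*M_a(w)=K(w')^*(1-w'^*w)K(w). \tag{2.3}$$
The map $M_a$ is a diffeomorphism of $\mathrm U(N)$. If $\nu'$ is the image of $\nu$ under it, then
$$\operatorname{Ent}(\nu')=\operatorname{Ent}(\nu)+N^2\Big(\Delta(a)+2\int\tau\log|1-aU|\,d\nu(U)\Big). \tag{2.4}$$

*Proof* The block matrix $\begin{pmatrix}-a^*&D\\D_*&a\end{pmatrix}$ is unitary and sends $(h,wK(w)h)$ to $(M_a(w)h,K(w)h)$. Taking inner products gives (2.3), so $M_a$ maps $\mathrm U(N)$ into itself. It is injective, since
$$M_a(w)-M_a(w')=D(1-wa)^{-1}(w-w')K(w').$$
Differentiating (2.3) in $w$ at $w=w'=U$ gives $M_a^*\,dM_a=K^*(U^*dU)K$. The map $H\mapsto K^*HK$ on skew-Hermitian matrices has determinant $|\det K|^{2N}\neq0$. Hence $M_a$ is an injective local diffeomorphism of a compact connected manifold, and so a diffeomorphism. The logarithm of its Jacobian is $-N^2(\Delta(a)+2\tau\log|1-aU|)$, which gives (2.4). □

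## 3 Main results

We begin with the method against which preprocessing is to be compared.

**Algorithm 3.1** Let $0<\varepsilon\le1$, $n=\lceil15/\varepsilon\rceil$ and $h=\sqrt{2/(nd)}$. Let $\operatorname{rd}$ round each coordinate, independently and without bias, to a neighbouring point of $h\mathbb Z$. Start from $x_0=P_{Q_1}0$, $y_0=P_{Q_2}0$ and $s_{-1}=s_0=0$. For $k=0,\dots,n-1$, compute
$$\begin{cases}\bar s_k=s_k+(s_k-s_{k-1}),\\ x_{k+1}=P_{Q_1}\big(x_k-\tfrac18A^*\bar s_k\big),\qquad y_{k+1}=P_{Q_2}\big(y_k+\tfrac18B^*\bar s_k\big),\\ s_{k+1}=s_k+\operatorname{rd}(Ax_{k+1})-\operatorname{rd}(By_{k+1})-b.\end{cases}\tag{3.1}$$
Each party sends its first rounded vector, and afterwards the difference of its consecutive rounded vectors, coding a coordinate $jh$ with $|j|+2$ bits. The outputs are the averages of $x_1,\dots,x_n$ and of $y_1,\dots,y_n$. The run is aborted if it would exceed $126nd$ bits.

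**Remark 3.2** This is the primal-dual method of Chambolle and Pock [21], combined with unbiased rounding as in [22]. We include its analysis to show that the lower bound has the right order.

**Theorem 3.3** Let $0<\varepsilon\le1$ and $d,t\ge1$.

(i) There is a $(0,0,C)$-scheme of accuracy $\varepsilon$ on all data with $C\le2016\,td/\varepsilon$.

(ii) There is a $(0,S,0)$-scheme of accuracy $\varepsilon$ on linear data with $S\le2\lceil d^2\log_2(15/\varepsilon^2)\rceil$.

*Proof* (i) Run Algorithm 3.1 for each right-hand side, and first ignore the abort rule. Let $w_k=(x_k,y_k)$, and let $w^*$ be a solution with $\|w^*\|\le1$. Put
$$r_k=Ax_k-By_k-b,\qquad\hat r_k=s_k-s_{k-1},\qquad e_k=\hat r_k-r_k.$$
Then $\|w_0\|\le1$, $\|w_0-w^*\|\le1$ and $\|e_0\|^2\le2$. For $k\ge1$, the $e_k$ are martingale differences with $\mathbb E\|e_k\|^2\le dh^2/2=1/n$.

The projection inequality gives
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-\|w_{k+1}-w_k\|^2-\tfrac14\langle s_k+\hat r_k,r_{k+1}\rangle .$$
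Moreover,
$$\mathbb E\|s_{k+1}\|^2=\mathbb E\big[\|s_k\|^2+2\langle s_k,r_{k+1}\rangle+\|r_{k+1}\|^2+\|e_{k+1}\|^2\big],$$
$$\|r_{k+1}\|^2-2\langle\hat r_k,r_{k+1}\rangle\le\|r_{k+1}-\hat r_k\|^2\le4\|w_{k+1}-w_k\|^2+2\|e_k\|^2 .$$
Hence $V_k=\mathbb E[\|w_k-w^*\|^2+\frac18\|s_k\|^2]$ satisfies
$$V_{k+1}+\tfrac12\mathbb E\|w_{k+1}-w_k\|^2\le V_k+\tfrac18\mathbb E\big[2\|e_k\|^2+\|e_{k+1}\|^2\big].$$
Summing yields $\mathbb E\|s_n\|^2\le16$ and $\sum_k\mathbb E\|w_{k+1}-w_k\|^2\le4$.

The residual of the output is $\frac1n(s_n-\sum_{k=1}^ne_k)$, whose mean square is at most $25/n^2$. It therefore exceeds $\varepsilon$ with probability at most $1/9$. Each party sends at most
$$4nd+\frac{\sqrt d}{h}\Big(1+\sum_k\|w_{k+1}-w_k\|\Big)$$
bits, and this has expectation less than $7nd$. So the run is aborted with probability at most $1/9$. Finally, $126n\le2016/\varepsilon$.

(ii) The operator-norm unit ball of symmetric $d\times d$ matrices has an $\varepsilon^2/5$-net with at most $(15/\varepsilon^2)^{d^2}$ points. The parties exchange net points $X$ and $Y$ nearest to $AA^*$ and $BB^*$. Put $T=X+Y+\frac35\varepsilon^2I$. Then $D=T-AA^*-BB^*$ satisfies $0\prec D\preceq\varepsilon^2I$.

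Given $b$, both parties compute $u=T^{-1}b$ and output $x=A^*u$, $y=-B^*u$. Admissibility gives $\langle u,Tu\rangle=\langle u,b\rangle\le\langle u,Tu\rangle^{1/2}$, so $\langle u,Tu\rangle\le1$. The residual is $-Du$, and $\|Du\|^2\le\varepsilon^2\langle u,Du\rangle\le\varepsilon^2$. □

We turn to the lower bound. Until the end of Theorem 3.9, $U_1,U_2$ are random unitary matrices with *arbitrary* laws and $\Pi$ is a product record. Put
$$W=U_2U_1,\qquad G=G(z)=(1-zW)^{-1}\quad(|z|<1).$$

Fix an integer $q\ge1$. For $\lambda>0$, let $\Pi^\lambda$ consist of $\Pi$ and the $2q$ noisy copies
$$\tilde U_{i,j}=U_i+\lambda X_{i,j}\qquad(i=1,2;\ j=1,\dots,q).$$
The entries of all the $X_{i,j}$ are fresh independent centred complex Gaussians of variance $1/N$. Then $\Pi^\lambda$ is a product record, and the capacity bound for the Gaussian channel [16] gives
$$I(U_1,U_2;\Pi^\lambda\mid\Pi)\le2qN^2/\lambda^2. \tag{3.2}$$

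For a random matrix $T$, let
$$\gamma_i(T)=\max_{\|D\|_2=1}\mathbb E_i\big|\tau\big(D^*(T-\mathbb E_iT)\big)\big|^2$$
be the largest eigenvalue of its conditional covariance. Define
$$\Theta(\Pi)=\sum_{i=1}^2\sum_{k=1}^q\mathbb E\gamma_i(W^k),\qquad\Psi(\Pi)=\sum_{i=1}^2\sum_{k=1}^q\|\mathbb E_iW^k\|_{L^2}^2\in[0,2q].$$
If $\Pi'$ extends $\Pi$, with conditional expectations $\mathbb E_i'$, then
$$\Psi(\Pi')-\Psi(\Pi)=\sum_{i,k}\|\mathbb E_i'W^k-\mathbb E_iW^k\|_{L^2}^2. \tag{3.3}$$

**Lemma 3.4** $\Theta(\Pi)\le\Psi(\Pi^\lambda)-\Psi(\Pi)+2q(1+\lambda^2)^{2q}/N^2$.

*Proof* Fix $i$ and $k$. Let $D$ be a $(\Pi,U_i)$-measurable maximizer for $\gamma_i(W^k)$, and put
$$f=\tau(D^*W^k),\qquad\tilde f=\tau\Big(D^*\prod_{j=1}^k\tilde U_{2,j}\tilde U_{1,j}\Big).$$
Expand $\tilde f-f$ according to the nonempty set of noise factors used. The resulting terms are orthogonal. A term with $l$ noise factors has the form $\lambda^l\tau(XT)$, where $X$ is a noise matrix independent of $T$. Multiplication by a unitary or by an independent noise matrix preserves $\mathbb E\|\cdot\|_2^2$, so $\mathbb E\|T\|_2^2=1$. The term therefore has mean square $\lambda^{2l}/N^2$, and
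$$\mathbb E|\tilde f-f|^2\le(1+\lambda^2)^{2q}/N^2 .$$

Let $\mathbb E_i'$ refer to $\Pi^\lambda$. Since $\tilde f$ is $(\Pi^\lambda,U_i)$-measurable,
$$\mathbb E\gamma_i(W^k)=\mathbb E|f-\mathbb E_i'f|^2+\mathbb E|\mathbb E_i'f-\mathbb E_if|^2\le\mathbb E|f-\tilde f|^2+\|\mathbb E_i'W^k-\mathbb E_iW^k\|_{L^2}^2 .$$
Sum over $i,k$ and use (3.3). □

By (2.1), $\operatorname{Re}\mathbb E_iG\succeq\frac12$. Hence $1-(\mathbb E_iG)^{-1}$ is a holomorphic contraction-valued function that vanishes at $z=0$. By the Schwarz lemma,
$$\mathbb E_1G=(1-z\alpha^\sharp(z)U_1)^{-1},\qquad\mathbb E_2G=(1-zU_2\beta^\sharp(z))^{-1}, \tag{3.4}$$
where $\alpha^\sharp=\sum_{n\ge0}\alpha_nz^n$ and $\beta^\sharp=\sum_{n\ge0}\beta_nz^n$ are contraction-valued. In particular, $\|\alpha_n\|,\|\beta_n\|\le1$.

In general $\alpha^\sharp$ depends on $U_1$ and $\beta^\sharp$ depends on $U_2$. The next two results make both almost public.

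**Lemma 3.5** Let $0\le n<q$.

(i) If $\Pi'$ extends $\Pi$, then $\|\alpha_n(\Pi')-\alpha_n(\Pi)\|_{L^2}\le2^q(\Psi(\Pi')-\Psi(\Pi))^{1/2}$.

(ii) The $L^2$ distance from $\alpha_n(\Pi)$ to the $\Pi^\lambda$-measurable matrices is at most $\big(q(1+\lambda^2)^q\,\Theta(\Pi)\big)^{1/2}$.

The same statements hold for $\beta_n$.

*Proof* Replacing $(U_1,U_2)$ by $(U_2^T,U_1^T)$ reduces the statements for $\beta_n$ to those for $\alpha_n$.

Put $\omega_k=\mathbb E_1W^k$. Comparing coefficients in (3.4) gives
$$\omega_k=\sum_{j=1}^k\alpha_{j-1}U_1\omega_{k-j}\qquad(k\ge1). \tag{3.6}$$
All factors are contractions. By induction, if $\omega_1,\dots,\omega_k$ change by at most $s$ in $L^2$, then $\alpha_{k-1}$ changes by at most $(2^k-1)s$. With (3.3), this proves (i).

For (ii), condition on $(\Pi,U_1)$ and work in $L^2(\nu_2;\mathbb C^N)$. Let $V$ be multiplication by the variable $U_2$. Let $\mathsf P$ be the projection onto the constant functions, identified with $\mathbb C^N$, and let $\mathsf P^\perp=1-\mathsf P$. Constant matrices act pointwise and commute with $\mathsf P$. The multilinear map
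$$\kappa_n(T_1,\dots,T_n)=\mathsf PV(\mathsf P^\perp T_1V)\cdots(\mathsf P^\perp T_nV)\mathsf P$$
depends only on $\Pi$.

We have $\omega_k=\mathsf P(VU_1)^k\mathsf P$. Insert $\mathsf P+\mathsf P^\perp$ between consecutive factors $VU_1$, and group the terms by the first occurrence of $\mathsf P$. This gives (3.6) with $\kappa_{j-1}(U_1,\dots,U_1)$ in place of $\alpha_{j-1}$. Hence $\alpha_n=\kappa_n(U_1,\dots,U_1)$.

The matrix $\kappa_n(\tilde U_{1,1},\dots,\tilde U_{1,n})$ is $\Pi^\lambda$-measurable. Telescoping gives
$$\kappa_n(\tilde U_{1,1},\dots,\tilde U_{1,n})-\alpha_n=\lambda\sum_{j=1}^n\Lambda_jX_{1,j}R_{n-j}, \tag{3.7}$$
where
$$\Lambda_j=\mathsf PV(\mathsf P^\perp\tilde U_{1,1}V)\cdots(\mathsf P^\perp\tilde U_{1,j-1}V),\qquad R_k=\mathsf P^\perp V(\mathsf P^\perp U_1V)^k\mathsf P .$$
The terms of (3.7) are martingale differences in the noise matrices.

View $R_k$ as a centred matrix-valued function of $U_2$. Then
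$$R_0=WU_1^*-\mathbb E_1U_2,\qquad R_k=WR_{k-1}-\mathbb E_1[WR_{k-1}].$$
The subtracted matrix is $\mathsf PVU_1R_{k-1}$, a contraction. Thus $R_k=\sum_{l=0}^{k+1}W^lc_l$ with $(\Pi,U_1)$-measurable contractions $c_l$. Since $\sqrt{\gamma_1}$ is a seminorm that right multiplication by such contractions does not increase,
$$\gamma_1(R_k)\le q\sum_{l=1}^q\gamma_1(W^l)\qquad(k<q). \tag{3.8}$$

Write $\Lambda_jh=\int Lh\,d\nu_2$ with a matrix-valued kernel $L$. For scalar $f$, the Cauchy–Schwarz inequality gives $\|\int fR_k\,d\nu_2\|_2^2\le\gamma_1(R_k)\int|f|^2d\nu_2$. Averaging over $X=X_{1,j}$, we obtain
$$\mathbb E_X\|\Lambda_jXR_k\|_2^2=\frac1N\sum_{u,v=1}^N\Big\|\int L_{uv}R_k\,d\nu_2\Big\|_2^2\le\gamma_1(R_k)\frac{\|\Lambda_j\|_{\mathrm{HS}}^2}{N}. \tag{3.9}$$
Now $\|\Lambda_1\|_{\mathrm{HS}}^2=N$, and each further factor multiplies the mean squared Hilbert–Schmidt norm by at most $1+\lambda^2$. Also $\sum_{j\le n}\lambda^2(1+\lambda^2)^{j-1}\le(1+\lambda^2)^q$. Combining (3.7)–(3.9) proves (ii). □

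**Theorem 3.6 (Subordination for arbitrary laws)** Let $0<\rho<1$ and $\eta>0$. There is $N_0=N_0(\rho,\eta)$ with the following property. For $N\ge N_0$, every product record $\Pi$ for random $U_1,U_2\in\mathrm U(N)$ has an extension $\Pi'$ with
$$I(U_1,U_2;\Pi'\mid\Pi)\le\eta N^2,$$
and there are $\Pi'$-measurable holomorphic contraction-valued functions $\alpha,\beta$ on the unit disc, such that the following holds. Put
$$G_1=(1-z\alpha U_1)^{-1},\qquad G_2=(1-zU_2\beta)^{-1},\qquad g=(1-z\alpha\beta)^{-1},$$
and take conditional expectations with respect to $\Pi'$. Then, for every $|z|\le\rho$, the relations
$$\mathbb E_1G\approx G_1,\qquad\mathbb E_2G\approx G_2,\qquad\mathbb E_0G\approx g, \tag{3.10}$$
$$\mathbb E_0[U_1G_1]\approx\beta g,\qquad\mathbb E_0[G_2U_2]\approx g\alpha \tag{3.11}$$
hold with errors at most $\eta$ in $L^2$.

*Proof* Let $\eta_1>0$. Choose $q,J_1,\lambda_1,J_2,\lambda_2,N_0$, in this order, so that
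$$\frac{2\rho^q}{1-\rho}\le\frac{\eta_1}3,\qquad q2^q\sqrt{\frac{2q}{J_1}}\le\frac{\eta_1}3,\qquad\frac{2qJ_1}{\lambda_1^2}\le\frac\eta2,$$
$$q\sqrt{\frac{3q^2(1+\lambda_1^2)^q}{J_2}}\le\frac{\eta_1}3,\qquad\frac{2qJ_1J_2}{\lambda_2^2}\le\frac\eta2,\qquad\frac{2q(1+\lambda_2^2)^{2q}}{N_0^2}\le\frac q{J_2}.$$

Start from any product record and repeatedly add copies at noise level $\lambda_2$. Since $0\le\Psi\le2q$, one of the first $J_2$ steps increases $\Psi$ by at most $2q/J_2$. By Lemma 3.4, the record just before that step has $\Theta\le3q/J_2$.

Put $\Pi_0'=\Pi$. For $j=1,\dots,J_1$, obtain $\Pi_j$ from $\Pi_{j-1}'$ in this way, so that $\Theta(\Pi_j)\le3q/J_2$, and put $\Pi_j'=\Pi_j^{\lambda_1}$. For some $j$ we have $\Psi(\Pi_j')-\Psi(\Pi_j)\le2q/J_1$. Take $\Pi'=\Pi_j'$. The information bound follows from (3.2).

From now on everything refers to $\Pi'$. Define $\alpha=\mathbb E_0\alpha^\sharp$ and $\beta=\mathbb E_0\beta^\sharp$. For the first $q$ Taylor coefficients, apply Lemma 3.5(ii) to $\Pi_j$, and Lemma 3.5(i) to the pair $\Pi_j,\Pi'$. Bound the remaining coefficients by their norms. As conditional expectation is the best $L^2$ approximation, we get
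$$\|\alpha^\sharp(z)-\alpha(z)\|_{L^2}\le\eta_1,\qquad\|\beta^\sharp(z)-\beta(z)\|_{L^2}\le\eta_1\qquad(|z|\le\rho).$$

Below, $\approx$ allows an error $O_\rho(\eta_1)$. The first two relations of (3.10) follow from (3.4). The identities $G=1+zU_2U_1G=1+zGU_2U_1$, together with (3.4), give
$$\mathbb E_2[U_1G]=\beta^\sharp\,\mathbb E_2G,\qquad\mathbb E_1[GU_2]=(\mathbb E_1G)\,\alpha^\sharp .$$
Hence $\mathbb E_0[U_1G]\approx\beta\,\mathbb E_0G$ and $\mathbb E_0[GU_2]\approx(\mathbb E_0G)\alpha$. Therefore
$$\mathbb E_0G=1+z\,\mathbb E_0[\alpha^\sharp U_1\mathbb E_1G]\approx1+z\alpha\,\mathbb E_0[U_1G]\approx1+z\alpha\beta\,\mathbb E_0G,$$
which gives $\mathbb E_0G\approx g$. Finally, $\mathbb E_0[U_1G_1]\approx\mathbb E_0[U_1G]$ and $\mathbb E_0[G_2U_2]\approx\mathbb E_0[GU_2]$, so (3.11) follows. It remains to take $\eta_1$ small in terms of $\rho$ and $\eta$. □

In the next lemma the coefficient $\frac12$ matters, since it will produce an exact cancellation between the two parties.

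**Lemma 3.7** There are numbers $\theta_N\le1$ with $\theta_N\to1$ such that every probability measure $\nu$ on $\mathrm U(N)$ with mean $m$ satisfies
$$\frac{\operatorname{Ent}(\nu)}{N^2}\ge\theta_N\Big(\frac12\Delta(m)+\frac14\|m\|_2^2\Big)-\frac{\log N}N .$$

*Proof* Assume that $\operatorname{Ent}(\nu)<\infty$. By the invariance of $\mu$, we may take $m=\operatorname{diag}(m_1,\dots,m_N)$ with $m_i\ge0$. For $j<N$, put
$$Y_j=(N-j)\log\Big(1+\frac{|U_{jj}|^2}{\sum_{i>j}|U_{ji}|^2}\Big).$$
Under $\mu$, given the first $j-1$ columns, the $j$th column is uniform on the unit sphere of their orthogonal complement. The projection of the $j$th basis vector onto that complement has squared length $\sum_{i\ge j}|U_{ji}|^2$. Thus $|U_{jj}|^2/\sum_{i\ge j}|U_{ji}|^2$ has the $\operatorname{Beta}(1,N-j)$ law, and the $Y_j$ are independent standard exponential variables.

Lemma 2.4(i), applied to $(1-1/N)\sum_jY_j$, gives
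$$\operatorname{Ent}(\nu)\ge(1-1/N)\int\sum_jY_j\,d\nu-N\log N. \tag{3.12}$$
This holds for every ordering of the indices, so we average over a uniformly random ordering.

Suppose that index $i$ has position $j$, and put $s=|U_{ii}|^2$ and $u=(N-j)/(N-1)$. The denominator in $Y_j$ then has mean $u(1-s)$ over the orderings. Since $Y_j$ is convex in its denominator and the logarithm is concave, the average of $Y_j/(N-j)$ is at least
$$\log\Big(1+\frac s{u(1-s)}\Big)=\log\frac1{1-s}+\log\Big(1-s+\frac su\Big)\ge\log\frac1{1-s}+s\log\frac1u .$$
The last expression is convex in $U_{ii}$, so after integration against $\nu$ we may replace $s$ by $m_i^2$. The averaged integral in (3.12) is therefore at least
$$\frac{N(N-1)}2\Delta(m)+\|m\|_2^2\sum_{k=1}^{N-1}k\log\frac{N-1}k .$$
The last sum is $(\frac14+o(1))N^2$, because $\int_0^1u\log(1/u)\,du=\frac14$. □

**Lemma 3.8** Let $\|a\|\le\rho<1$, and let $\nu$ be a probability measure on $\mathrm U(N)$. Put
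$$\bar g=\int(1-aU)^{-1}d\nu,\qquad w=\Big(\int U(1-aU)^{-1}d\nu\Big)\bar g^{-1},\qquad\chi=\Big\|\int M_a(U)\,d\nu\Big\|_2^2 .$$
Then $\|w\|\le1$, and for every projection $e$,
$$\tau\big((1-e)(\bar g+\bar g^*-1)\big)\ge1-\tau(e)-\chi. \tag{3.13}$$
Moreover,
$$\frac\chi4\le\frac{\operatorname{Ent}(\nu)}{N^2}+\frac{\Delta(a)-\Delta(\rho w)}2+2\int\tau\log|1-aU|\,d\nu+\tau\log|\bar g|+o(1), \tag{3.14}$$
where $o(1)$ depends only on $N$ and $\rho$, and tends to zero as $N\to\infty$.

*Proof* Write $M=M_a(U)$ and $m=\int M\,d\nu$. By (2.1), $\operatorname{Re}\bar g\succeq\frac12$. The definitions give $(1-aw)\bar g=1$ and $m=M_a(w)$. Thus (2.3) becomes
$$1-m^*m=D_*\bar g^*(1-w^*w)\bar gD_* .$$
Since $\|m\|\le1$, this shows that $\|w\|\le1$ and
$$\Delta(m)=\Delta(a)+\Delta(w)-2\tau\log|\bar g|\ge\Delta(a)+\Delta(\rho w)-2\tau\log|\bar g| .$$
The right side is bounded in absolute value in terms of $\rho$. Apply Lemma 3.7 to the law of $M$, and use (2.4). This gives (3.14).

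Put $\Gamma=\bar g+\bar g^*-1$. By (2.1) and the identity $M+a^*=DU(1-aU)^{-1}D_*$,
$$D_*\Gamma D_*=\int(M+a^*)^*(M+a^*)\,d\nu\succeq\int(M-m)^*(M-m)\,d\nu=1-m^*m .$$
As $\|D_*\|\le1$, the ordered eigenvalues of $\Gamma$ dominate those of $1-m^*m$. If $e$ has rank $r$, then $\operatorname{Tr}((1-e)\Gamma)$ is at least the sum of the $N-r$ smallest eigenvalues of $\Gamma$. That sum is at least $N-r-\operatorname{Tr}m^*m$, which proves (3.13). □

Define the Poisson kernel of $W$ by
$$\mathcal P=G(\rho)+G(\rho)^*-1=(1-\rho^2)G(\rho)G(\rho)^* .$$
For $\rho$ near $1$, it weights the eigenvectors of $W$ whose eigenvalues are near $1$.

**Theorem 3.9 (Delocalization)** Let $0<\rho<1$ and $\eta>0$. For all $N\ge N_1(\rho,\eta)$, every product record $\Pi$ and every $\Pi$-measurable projection $e$ satisfy
$$\mathbb E\tau\big((1-e)\mathcal P\big)\ge1-\mathbb E\tau(e)-\frac{2\mathcal I(\Pi)}{N^2}-4\,\mathbb E\tau\log|1-\rho W|-\eta. \tag{3.15}$$

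*Proof* Apply Theorem 3.6 with a small parameter $\eta'$, and use its notation. Implied constants depend only on $\rho$.

We first evaluate
$$\Phi(z)=\mathbb E\tau\big[\log(1-z\alpha U_1)+\log(1-zU_2\beta)-\log(1-z\alpha\beta)\big],$$
where the logarithms are defined by power series. The derivatives of $\alpha$ and $\beta$ are bounded on $|z|\le\rho$ by Cauchy's estimate. By (3.11) and cyclicity of the trace,
$$\begin{aligned}\Phi'(z)&=-\mathbb E\tau\big[(z\alpha)'U_1G_1+(z\beta)'G_2U_2-(z\alpha\beta)'g\big]\\&=-\mathbb E\tau\big[\big((z\alpha)'\beta+\alpha(z\beta)'-(z\alpha\beta)'\big)g\big]+O(\eta')\\&=-\mathbb E\tau(\alpha\beta g)+O(\eta').\end{aligned}$$
By (3.10), $z\,\mathbb E\tau(\alpha\beta g-WG)=\mathbb E\tau(g-G)=O(\eta')$. The maximum principle then gives $\mathbb E\tau(\alpha\beta g-WG)=O(\eta')$ on $|z|\le\rho$. Integrating from $0$ to $\rho$, we obtain
$$\operatorname{Re}\Phi(\rho)=\mathbb E\tau\log|1-\rho W|+O(\eta'). \tag{3.16}$$

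Now put $z=\rho$ and condition on $\Pi'$. Apply Lemma 3.8 to the law of $U_1$ with $a=\rho\alpha$, and to the law of $U_2^T$ with $a=\rho\beta^T$. Denote the resulting quantities by $\bar g_i,w_i,\chi_i$. By (3.10), (3.11) and $\|\bar g_i^{-1}\|\le2$,
$$\bar g_1\approx g,\qquad w_1\approx\beta,\qquad\bar g_2\approx g^T,\qquad w_2\approx\alpha^T,$$
with errors $O(\eta')$ in $L^2$.

The function $T\mapsto\Delta(\rho T)$ is Lipschitz for $\|\cdot\|_2$ on contractions, with a constant depending only on $\rho$. The function $T\mapsto\tau\log|T|$ is $2$-Lipschitz on $\{\operatorname{Re}T\succeq\frac12\}$. Both are invariant under transposition.

Add the two inequalities (3.14) and take expectations. The $\Delta$ terms cancel up to $O(\eta')$, and the logarithmic terms add up to $2\operatorname{Re}\Phi(\rho)+O(\eta')$. Since $\mathcal I(\Pi')\le\mathcal I(\Pi)+\eta'N^2$, equation (3.16) gives
$$\frac{\mathbb E(\chi_1+\chi_2)}4\le\frac{\mathcal I(\Pi)}{N^2}+2\,\mathbb E\tau\log|1-\rho W|+O(\eta')+o(1). \tag{3.17}$$

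Next, $\mathbb E_0\mathcal P\approx g+g^*-1$. Inequality (3.13), applied with $e$ for $i=1$ and with $e^T$ for $i=2$, gives
$$\mathbb E\tau\big((1-e)\mathcal P\big)\ge1-\mathbb E\tau(e)-\mathbb E\chi_i-O(\eta').$$
Average over $i$ and use (3.17). Taking $\eta'$ small and then $N$ large proves (3.15). □

The last lemma says that about $(1-\rho)N$ random solutions suffice to sample $\mathcal P$, even after a moderate change of measure.

**Lemma 3.10** There is an absolute constant $c_2\ge1$ with the following property. Let $\delta=1-\rho\in(0,\frac12]$ and $n\ge c_2\delta N$. Under the reference law, let $W$ have law $\mu$, and let $\xi_1,\dots,\xi_n\in\mathbb C^N$ have independent centred complex Gaussian entries of variance $1/N$, independent of $W$. Put
$$p_i=\sqrt{1-\rho^2}\,(1-\rho W)^{-1}\xi_i .$$
Suppose that the actual law of $(W,\xi_1,\dots,\xi_n)$ has density at most $\exp(10^{-6}\delta^2N^2)$ with respect to the reference law. Then
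$$\mathbb E\tau(\mathcal P)\le1.002,\qquad\mathbb E\tau\log|1-\rho W|\le0.002, \tag{3.18}$$
and every random projection $e$ satisfies
$$\mathbb E\,\frac1n\sum_{i=1}^n\|ep_i\|\le\big(\mathbb E\tau(e\mathcal P)\big)^{1/2}+0.05. \tag{3.19}$$

*Proof* Put $\sigma=10^{-6}\delta^2$. Lemma 2.4(iii) and (2.2) give
$$\mathbb E\tau f(W)\le\hat f_0+2\sqrt{\sigma[f]} .$$
Let $\pi_\rho(\theta)=(1-\rho^2)/|1-\rho e^{i\theta}|^2$, so that $\mathcal P=\pi_\rho(W)$. The functions $\pi_\rho$ and $\log|1-\rho e^{i\theta}|$ have means $1$ and $0$. Their values of $[\,\cdot\,]$ are $\rho^2/(1-\rho^2)^2$ and $-\frac14\log(1-\rho^2)$, both at most $\delta^{-2}$. This proves (3.18).

Next take $f=\pi_\rho^{2/3}$. For $|\theta|\le\pi$ we have $\pi_\rho(\theta)\le2\delta/(\delta^2+2\theta^2/\pi^2)$, so $\hat f_0=O(\delta^{1/3})$. In the normalized $L^2$ norm of the circle, $\|f\|^2\le(2/\delta)^{1/3}$. Also $|f'|\le4f/(3\delta)$. Hence $[f]\le\frac12\|f\|\|f'\|\le\delta^{-4/3}$, and
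$$\mathbb E\tau(\mathcal P^{2/3})\le c_3\delta^{1/3} \tag{3.20}$$
for an absolute constant $c_3$.

Put $\Sigma=\mathcal P/N$ and $\hat\Sigma=\frac1n\sum_ip_ip_i^*$. With the supremum over all projections, let
$$F=\sup_e\big[(\operatorname{Tr}e\hat\Sigma)^{1/2}-(\operatorname{Tr}e\Sigma)^{1/2}\big].$$
Then $0\le F\le(\operatorname{Tr}|\hat\Sigma-\Sigma|)^{1/2}$. Hölder's inequality for Schatten norms gives
$$\operatorname{Tr}|\hat\Sigma-\Sigma|\le(\operatorname{Tr}\Sigma^{2/3})^{1/2}\,\|\Sigma^{-1/6}(\hat\Sigma-\Sigma)\Sigma^{-1/6}\|_{\mathrm{HS}} .$$
Under the reference law and given $W$, the $p_i$ are independent complex Gaussian vectors with covariance $\Sigma$. So the last norm has mean square $(\operatorname{Tr}\Sigma^{2/3})^2/n$. The reference conditional mean $\bar F(W)$ of $F$ therefore satisfies
$$\bar F(W)\le\tau(\mathcal P^{2/3})^{3/4}(N/n)^{1/4}.$$

For fixed $W$, the function $F$ is $\sqrt{2/(\delta n)}$-Lipschitz in $(\xi_1,\dots,\xi_n)$. Apply Lemma 2.4(ii) and (2.2) to $F-\bar F(W)$, and use (3.20) with Jensen's inequality. Under the actual law this gives
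$$\mathbb EF\le(c_3\delta^{1/3})^{3/4}(N/n)^{1/4}+\sqrt{2\sigma N/(\delta n)}\le c_3^{3/4}c_2^{-1/4}+\sqrt{2\cdot10^{-6}/c_2}.$$
This is at most $0.05$ when $c_2$ is large. Since $\frac1n\sum_i\|ep_i\|\le(\operatorname{Tr}e\hat\Sigma)^{1/2}\le\tau(e\mathcal P)^{1/2}+F$, inequality (3.19) follows. □

**Theorem 3.11** There are absolute constants $c_1\ge1$ and $\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, there is $d_0(\varepsilon)\ge1/\varepsilon$ with the following property. Let $d\ge d_0(\varepsilon)$ and $t\ge1$. If a $(Z,S,C)$-scheme for batches of size $t$ has accuracy $\varepsilon$ on linear data, and $Z\le\varepsilon^2d^2/500$, then
$$S+\Big\lceil\frac{c_1\varepsilon d}t\Big\rceil C\ge\frac{d^2}{200}.$$

*Proof* Put
$$N=\lfloor d/4\rfloor,\qquad\delta=160\varepsilon,\qquad\rho=1-\delta,\qquad n=\lceil c_2\delta N\rceil .$$
We take $\varepsilon_0$ small enough that $\delta\le\frac12$ and $n\le0.005N$ for large $d$. With $c_1=41c_2$, we have $n\le c_1\varepsilon d$. The terms $o(1)$ below refer to $d\to\infty$ with $\varepsilon$ fixed, uniformly over schemes.

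*Step 1. The instances.* Regard $\mathbb C^N\times\mathbb C^N$ as a real subspace of $\mathbb R^d$. Let $U_1,U_2$ be independent with law $\mu$, let $H_1=H_2=\mathbb C^N$, and define
$$Ax=\tfrac1{\sqrt2}(x,U_1x),\qquad By=\tfrac1{\sqrt2}(\rho U_2y,y). \tag{3.21}$$
Take public vectors $\xi_1,\dots,\xi_n$ with the reference law of Lemma 3.10, independent of $U_1,U_2$. Put
$$\zeta_i=\tfrac12\sqrt{1-\rho^2}\,\xi_i,\qquad b_i=\tfrac1{\sqrt2}(\zeta_i,0).$$
The exact solution for $b_i$ is $(p_i/2,\,U_1p_i/2)$.

By Lemma 2.4(iii), $\tau(\mathcal P)\to1$ in probability. Given $W$, the norm $\|p_i\|$ has mean square $\tau(\mathcal P)$ and is $\sqrt{2/\delta}$-Lipschitz in $\xi_i$. Gaussian concentration and a union bound show that, with probability $1-o(1)$,
$$0.95\le\|p_i\|\le1.05\qquad\text{for all }i\le n. \tag{3.22}$$
On this event every $b_i$ is admissible.

*Step 2. Solving and certifying.* Run the advice and calibration phases once. From the resulting state, run $\lceil n/t\rceil$ sessions to treat $b_1,\dots,b_n$, padding the last batch with zeros.

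Fix an $\varepsilon$-net of the unit ball of $\mathbb C^N$ with at most $(3/\varepsilon)^{2N}$ points. For each $i$, party 1 announces a net point $u_i$ nearest to $x_i$, and party 2 announces a net point $v_i$ nearest to $y_i$. Party 1 then says whether the first of the inequalities
$$\|U_1u_i-v_i\|\le4\varepsilon,\qquad\|u_i-\rho U_2v_i-\zeta_i\|\le4\varepsilon \tag{3.23}$$
holds, and party 2 says whether the second holds. These announcements use $O(\varepsilon\log(1/\varepsilon)N^2)$ bits. For small $\varepsilon_0$, the total length $\ell$ of the advice and all messages therefore satisfies
$$\ell\le S+\lceil n/t\rceil C+0.02N^2. \tag{3.24}$$

If both inequalities (3.23) hold, then $\|(1-\rho W)u_i-\zeta_i\|\le8\varepsilon$, and so
$$\|2u_i-p_i\|\le16\varepsilon/\delta=0.1. \tag{3.25}$$
Call $i$ *good* if both answers are affirmative and $\|2u_i\|\ge0.85$.

Suppose that (3.22) holds and that the scheme succeeds on $b_i$. Then $\|U_1x_i-y_i\|$ and $\|x_i-\rho U_2y_i-\zeta_i\|$ are at most $\sqrt2\varepsilon$. It follows that $\|x_i-p_i/2\|\le2\sqrt2\varepsilon/\delta$, so $x_i$ and $y_i$ lie in the unit ball. Hence (3.23) holds, and $i$ is good by (3.22) and (3.25). Thus each $i$ is good with probability at least $\frac23-o(1)$.

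*Step 3. Restoring independence.* Let $\Pi$ consist of the shared randomness, the $\xi_i$, the advice string $s$ and the transcript $T$. The advice may correlate $U_1$ and $U_2$, so $\Pi$ need not be a product record for them.

Fix the shared randomness and the $\xi_i$. Let $\mathcal R_{s,T}$ be the set of pairs on which the parties produce $T$ *when given the string $s$*. It is a product set. For each $s$, these sets partition $\mathrm U(N)^2$. Also
$$\Pr[s,T]\le\mu^{\otimes2}(\mathcal R_{s,T}). \tag{3.26}$$

Given $\Pi$, draw $(U_1',U_2')$ from $\mu^{\otimes2}$ conditioned on $\mathcal R_{s,T}$. Then $\Pi$ is a product record for $(U_1',U_2')$. By (3.26),
$$\mathcal I(\Pi)=\mathbb E\log\frac1{\mu^{\otimes2}(\mathcal R_{s,T})}\le\mathbb E\log\frac1{\Pr[s,T]}\le\ell\log2. \tag{3.27}$$
Given the shared randomness and the $\xi_i$, the density of $(U_1',U_2')$ is
$$\sum_{s,T}\frac{\Pr[s,T]}{\mu^{\otimes2}(\mathcal R_{s,T})}\mathbf 1_{\mathcal R_{s,T}}\le2^Z .$$
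For large $d$, the assumption on $Z$ gives $2^Z\le\exp(10^{-6}\delta^2N^2)$. Thus Lemma 3.10 applies to $W'=U_2'U_1'$ and the $\xi_i$. Denote the corresponding quantities by $\mathcal P'$ and $p_i'$.

*Step 4. The contradiction with delocalization.* Let $e$ be the projection onto the complex span of $u_1,\dots,u_n$. It is $\Pi$-measurable, and $\tau(e)\le0.005$.

Goodness is determined by $\Pi$. For a good index, (3.23) holds throughout $\mathcal R_{s,T}$, so (3.25) holds with $p_i'$ in place of $p_i$. Consequently $\|ep_i'\|\ge0.75$, and
$$\mathbb E\,\frac1n\sum_i\|ep_i'\|\ge0.5-o(1).$$
By (3.19), for large $d$,
$$\mathbb E\tau(e\mathcal P')\ge0.2. \tag{3.28}$$
On the other hand, Theorem 3.9 with $\eta=0.005$, together with (3.18), gives
$$\mathbb E\tau(e\mathcal P')\le0.002+0.005+\frac{2\mathcal I(\Pi)}{N^2}+0.008+0.005 .$$
Hence $\mathcal I(\Pi)\ge0.09N^2$, and (3.27) gives $\ell\ge0.12N^2$. By (3.24),
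$$S+\lceil n/t\rceil C\ge0.1N^2\ge d^2/200$$
for large $d$. Since $n\le c_1\varepsilon d$, the proof is complete. □

**Corollary 3.12** There is an absolute constant $c>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $d$ sufficiently large in terms of $\varepsilon$. Consider schemes of accuracy $\varepsilon$ on linear data with $S\le d^2/400$.

(i) If $Z\le\varepsilon^2d^2/500$, then $C\ge c\min\{td/\varepsilon,d^2\}$. For $t\le\varepsilon d$, the least possible $C$ is $\Theta(td/\varepsilon)$.

(ii) If $t=1$ and $1\le Z\le\varepsilon_0^2d^2/2000$, then $C\ge cd\min\{1/\varepsilon,\,d/\sqrt Z\}$.

*Proof* For (i), use $\lceil x\rceil\le2\max\{x,1\}$ in Theorem 3.11, and compare with Theorem 3.3(i). For (ii), let $\varepsilon'$ be the least number $2^j\varepsilon$, $j\ge0$, with $Z\le\varepsilon'^2d^2/500$. Then $\varepsilon'\le\max\{\varepsilon,2\sqrt{500Z}/d\}\le\varepsilon_0$. The scheme also has accuracy $\varepsilon'$, so (i) applies. For each $\varepsilon$, only finitely many values of $\varepsilon'$ occur. □

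**Remark 3.13**

(i) The closest published bound known to us is the one-round result of Arjevani and Shamir [9]. There, one party must describe its matrix before learning which column the other needs. Theorem 3.11 allows interaction both before and after the right-hand side is revealed, as well as advice that depends on both matrices. Unlike the quadratic bounds for exact solutions in [11], it concerns a fixed accuracy.

(ii) For freely independent variables, subordination is due to Voiculescu and Biane [23, 24]. The maps $\kappa_n$ are Boolean cumulants, whose role in subordination is studied in [25]. Small covariance leads to free behaviour for Gaussian matrices in [26]. Theorem 3.6 assumes neither invariance nor concentration, and obtains the needed regularity by revealing information.

(iii) Several devices in the proof come from elsewhere. Reducing covariance by noisy observations is the idea of [27], and the pigeonhole argument for $\Psi$ is the usual energy increment of regularity lemmas. Products of independent noisy copies resemble the moment estimators of [28]. Beta variables attached to the columns of a Haar matrix appear in [29]. Removing advice by solving many instances at once is a known method in complexity theory; see [30].

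## 4 Applications

**Intensity-modulated radiation therapy** In the model of [1], $x$ and $y$ are the beamlet intensities of two machines, $A$ and $B$ are their dose matrices, and $d$ is the number of voxels. A nonzero $b$ in (1.2) can represent a required dose difference, such as a dose already delivered by one machine.

The constraint sets in [1] are intersections of solution sets of monotone variational inequalities, zero sets of maximal monotone operators and fixed point sets of demicontractive operators. They are closed and convex. Under the normalization of Definition 2.1, Theorem 3.3(i) therefore applies. The machines reach a dose mismatch of at most $\varepsilon$ with $O(1/\varepsilon)$ iterations and $O(d/\varepsilon)$ exchanged bits. Projection onto a machine's own constraint set counts here as local work.

Corollary 3.12 limits every general-purpose attempt to improve on this. Fix a small $\varepsilon$ and let $d\to\infty$. Suppose that a sparse approximate inverse, a deflation space or a trained warm start is prepared with full knowledge of both matrices and stored in $o(d^2)$ bits. Any method that uses it, and is accurate on all linear data, still needs $\Omega(d/\varepsilon)$ bits per plan in the worst case. If it sends $O(d)$ numbers of $k$ bits per iteration, it needs $\Omega(1/(k\varepsilon))$ iterations, whatever its inertial parameters and step sizes.

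The hard operators (3.21) have signed entries and no clinical structure. The theorem does not exclude gains from special properties of real dose matrices.

## 5 Example

We report no numerical experiment. The following example shows the mechanism of the lower bound.

**Example 5.1** Take the random system (3.21) with $d=4N$, $\varepsilon\le\varepsilon_0$, $\rho=1-160\varepsilon$ and $N$ large in terms of $\varepsilon$. For a fresh random right-hand side, $\mathbb E\tau(e\mathcal P)=\mathbb E\|ep\|^2$ is the mean energy of the rescaled solution $p$ in the range of $e$, and the total mean energy is $1$. Consider the task of agreeing, without advice, on a deflation space of dimension at most $N/10$ that captures energy at least $1/5$. The space must be determined by the transcript and the shared randomness.

*The task needs at least $N^2/15$ bits.* The transcript of an $\ell$-bit protocol, together with the shared randomness, is a product record with $\mathcal I\le\ell\log2$. Since $W$ has law $\mu$, we have $\mathbb E\tau(\mathcal P)=1$ and $\mathbb E\tau\log|1-\rho W|=0$. Theorem 3.9 gives
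$$\frac15\le\frac1{10}+\frac{2\ell\log2}{N^2}+o(1).$$

*The task can be done with $O(N^2)$ bits, with a constant independent of $\varepsilon$.* Use Algorithm 3.1 in Step 2 of the proof of Theorem 3.11. This takes $n=O(\varepsilon N)$ runs of $O(N/\varepsilon)$ bits each. Without advice, the resampling in Step 3 does not change the joint law, so (3.28) applies to the true system.

The resulting space has dimension $O(\varepsilon N)$ and is specified by the vectors $u_i$, that is, by $O(\varepsilon\log(1/\varepsilon)N^2)$ bits. Thus a useful deflation space has a short description, but finding one costs $\Theta(N^2)$ bits.

## 6 Conclusion

For small fixed $\varepsilon$ and sufficiently large dimension, an inertial simultaneous method solves the two-party split equality problem with the optimal order $d/\varepsilon$ of communication per right-hand side. This order is not improved by $\varepsilon^2d^2/500$ bits of arbitrary advice, by $d^2/400$ bits of calibration, or by batching up to $\varepsilon d$ right-hand sides. For linear data, the amount of calibration needed for an improvement is of order $d^2$, up to a factor $\log(1/\varepsilon)$.

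Three questions remain open: whether $d_0(\varepsilon)$ can be polynomial in $1/\varepsilon$, whether that logarithmic factor is necessary, and what the exact threshold for third-party advice is.
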